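# No Borel Method Solves Bregman Inverse Strongly Monotone Inclusions in $L_p$, $p\neq 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether any iterative method can approximate a zero of the sum of a Bregman inverse strongly monotone mapping and a maximal monotone operator in a separable reflexive Banach space, under the usual assumptions on the Legendre function $f$. In $L_p[0,1]$ with $1<p<\infty$ and $p\ne2$, the answer is negative for every such $f$: each method with Borel measurable steps fails to converge, even weakly, to the solution of some uniquely solvable inclusion. Nested limits do not help, and deciding solvability is a complete analytic problem. The same holds for $f=\|\cdot\|^r/r$ in every infinite-dimensional separable uniformly convex and uniformly smooth space, for all $r>1$ with at most one exception. In contrast, a strongly convergent Borel method exists whenever $\nabla f$ is weakly sequentially continuous. Hence in $\ell_p$ the power $r$ admits a convergent Borel method exactly when $r=p$.

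2020 *Mathematics Subject Classification.* 47J25, 47H05, 03E15, 46B20.

*Key words and phrases.* Bregman inverse strongly monotone mapping, Maximal monotone operator, Weak sequential continuity, Borel hierarchy.

## 1. Introduction

Let $X$ be a real reflexive Banach space and let $f:X\to\mathbb R$ be a strongly coercive Legendre function, with Bregman distance $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The antiresolvent of $A:X\to X^*$ is $A^f=\nabla f^*\circ(\nabla f-A)$. Following Butnariu and Kassay [5], $A$ is called *Bregman inverse strongly monotone* if

$$\langle Ax-Ay,\,A^fx-A^fy\rangle\ge0,\qquad\forall x,y\in X.\tag{1.1}$$

Given such a mapping and a maximal monotone operator $B:X\to2^{X^*}$, the problem is to find $x\in X$ with

$$0\in Ax+Bx.\tag{1.2}$$

Its solution set $Z(A,B)$ is the fixed point set of $R=Res^f_B\circ A^f$, where $Res^f_B=(\nabla f+B)^{-1}\circ\nabla f$.

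In a Hilbert space with $f=\frac12\|\cdot\|^2$, condition (1.1) is cocoercivity, and $R$ is the forward-backward operator of Lions and Mercier [12] and Passty [15]. If a solution exists, the iterates of $R$ converge weakly to one, and anchored versions converge strongly.

Several extensions to Banach spaces are known. The methods of Reich and Sabach [16] find common zeros, that is, points with $Az=0\in Bz$. Shehu [17] treated monotone Lipschitz mappings $A$ in 2-uniformly convex, uniformly smooth spaces. Bùi and Combettes [3] analysed Bregman forward-backward splitting for two monotone operators linked to $f$ by an additional inequality.

Problem (1.2) itself was considered by Tuyen, Promkam and Sunthrayuth [18] and, together with equilibrium and fixed point constraints, by Ali and Alasan [1]. For a single inclusion, the algorithm of [1] reads

$$\begin{cases}\theta_n=\nabla f^*\big((1-\sigma_n)\nabla f(x_n)+\sigma_n\nabla f(x_{n-1})\big),\\ r_n=\nabla f^*\big((1-\delta_n)\nabla f(\theta_n)+\delta_n\nabla f(R\theta_n)\big),\\ x_{n+1}=\nabla f^*\big(\mu_n\nabla f(u)+(1-\mu_n)\nabla f(r_n)\big).\end{cases}\tag{1.3}$$

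Its strong convergence is asserted in [1, Theorem 3.4], with no weak continuity assumption on $\nabla f$. The argument uses

$$D_f(z,Rx)\le D_f(z,x),\qquad\forall z\in Z(A,B),\ x\in X.\tag{1.4}$$

This holds when $Az=0$, but not in general (Example 5.1). The failure of one estimate leaves the underlying question open: does *some* method converge to a solution of (1.2) whenever there is one?

The purpose of this paper is to answer this question in the classical spaces. Let $X$ be separable and let $f$ satisfy the assumptions of [1] (Definition 2.1). We allow every method whose steps are Borel measurable, and prove the following.

1. If $f$ fails a local weak continuity property (Definition 2.5), every such method fails on some uniquely solvable inclusion. No Borel function of the data can even approximate one fixed linear functional of the solution (Theorem 3.4).
2. This applies to **every** such $f$ on $L_p[0,1]$, $1<p<\infty$, $p\ne2$ (Theorem 4.2). On any infinite-dimensional uniformly convex and uniformly smooth space, it applies to all powers $\|\cdot\|^r/r$ but at most one (Theorem 4.3).
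3. If $\nabla f$ is weakly sequentially continuous, a strongly convergent Borel method exists (Theorem 3.8).

Measuring difficulty by nested limits is the viewpoint of Hansen [6], and Neumann [13] studied the computability of fixed points of nonexpansive maps. Our Cantor scheme is of Hurewicz type [11, Section 21.F]. Kaufman [10] gave an earlier application of analytic sets to attainment problems in Banach spaces. The main new tool is Lemma 3.3, which makes the ranges of two subdifferentials meet in a prescribed nonconvex set and nowhere else.

## 2. Preliminaries

From now on $X$ is separable and reflexive, and balls have positive radius. We write $\rightharpoonup$ for weak convergence. *Weakly continuous* means weak-to-weak sequentially continuous.

**Definition 2.1.** A *kernel* is a strongly coercive Legendre function $f:X\to\mathbb R$ that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets.

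If $X$ is uniformly convex and uniformly smooth, then $\|\cdot\|^r/r$ is a kernel for every $r>1$.

**Lemma 2.2** ([2], [4], [19, Section 3.6]). *Let $f$ be a kernel. Then $f^*$ is a kernel. The maps $\nabla f$ and $\nabla f^*$ are mutually inverse, and they are bounded and uniformly continuous on bounded sets. For bounded sequences, $D_f(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$. If $B$ is maximal monotone, then $Res^f_B$ is single-valued with domain $X$.*

**Lemma 2.3.** *Let $f$ be a kernel and let $A,B$ be as in (1.2). Then $A^f$, $A$ and $Res^f_B$ are continuous.*

*Proof.* Let $S$ be $A^f$ or $Res^f_B$. By (1.1), or by the monotonicity of $B$,

$$D_f(Sp',Sp)\le\langle\nabla f(Sp')-\nabla f(Sp),Sp'-Sp\rangle\le\|\nabla f(p')-\nabla f(p)\|\,\|Sp'-Sp\|.$$

As $p'\to p$, strong coercivity keeps $Sp'$ bounded. Hence $D_f(Sp',Sp)\to0$ and $Sp'\to Sp$. Finally, $A=\nabla f-\nabla f\circ A^f$. □

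**Definition 2.4.** A *Borel method* makes a sequence of queries $(p,\lambda)\in X\times(0,\infty)$ and receives the answers $(Ap,Res^f_{\lambda B}\,p)$. Each query is a Borel function of the earlier answers. Each iterate $x_n\in X$ is a Borel function of finitely many answers.

Memory and the cost of a step are unrestricted. In particular, inertia, anchoring, adaptive step sizes and hybrid projection steps are allowed.

For $v\in X^*$, the antiresolvent of the constant mapping $v$ is

$$T_vx=\nabla f^*(\nabla f(x)-v).$$

By Lemma 2.2, $(x,v)\mapsto T_vx$ is bounded and uniformly continuous on bounded sets.

**Definition 2.5.** A kernel is *wild* if there are open balls $U\subset X$ and $V\subset X^*$ with the following property. For every closed ball $W\subset U$ and every open ball $V'\subset V$, there is $v\in V'$ such that $T_v|_W$ is not weakly continuous.

Wild kernels exist only in infinite dimensions.

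The next lemma is the usual formula for the subdifferential of a supremum.

**Lemma 2.6** ([19, Theorem 2.4.18]). *Let $P$ be a compact metric space, and let $u:P\to X^*$ and $\gamma:P\to\mathbb R$ be norm continuous. Put $g(z)=\max_{p\in P}\{\langle u(p),z\rangle-\gamma(p)\}$. Then $\partial g(z)$ consists of the integrals $\int u\,d\mu$, where $\mu$ is a probability measure on the set of maximizers.*

Let $\Delta=\{0,1\}^{\mathbb N}$, and let $\Delta_\infty$ consist of the sequences with infinitely many ones. For each cylinder $N\subset\Delta$, the set $N\cap\Delta_\infty$ is homeomorphic to $\mathbb N^{\mathbb N}$. Let $\mathcal K$ be the compact space of nonempty closed subsets of $\Delta$, with the Hausdorff metric.

**Lemma 2.7** ([11, 7.8, 13.7, 22.4 and Section 27.B]).

(a) *Every zero-dimensional Polish space is homeomorphic to a closed subset of $\mathbb N^{\mathbb N}$.*

(b) *Every Borel subset of $\Delta$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.*

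(c) *There is no countable ordinal $\alpha$ such that all Borel subsets of $\Delta$ belong to the class $\mathbf\Sigma^0_\alpha$.*

(d) *The set $\{F\in\mathcal K:F\cap\Delta_\infty\ne\emptyset\}$ is complete analytic.*

## 3. Main Results

We first construct the difficult inclusions. A *state* is a tuple $\zeta=(x,y,v,c,d)\in X\times X\times X^*\times\mathbb R^2$. It is *exact* if $y=T_vx$.

States carry the norm $\|\zeta\|=\|x\|+\|y\|+\|v\|+|c|+|d|$. Fix a dense sequence $(e_i)_{i\ge1}$ in the unit ball of $X^*$. Replacing the norm of $X$ by $\sum_i2^{-i}|\langle e_i,\cdot\rangle|$ in this formula gives a smaller metric $\rho$. Closed norm balls are $\rho$-complete. On them, $\rho$-convergence means weak convergence of $x,y$ and norm convergence of $v,c,d$.

Put

$$\Lambda_1(\zeta,\zeta')=\langle v-v',y\rangle-c+c',\qquad\Lambda_2(\zeta,\zeta')=\langle v'-v,x\rangle-d+d'.$$

These functions are $\rho$-continuous on bounded sets. Two states are *separated* if the four numbers $\Lambda_j(\zeta,\zeta')$ and $\Lambda_j(\zeta',\zeta)$ are positive. Adding them in pairs gives

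$$\langle v-v',y-y'\rangle>0>\langle v-v',x-x'\rangle.\tag{3.1}$$

So separated states differ in each of $x$, $y$ and $v$.

**Lemma 3.1.** *Let $f$ be wild, with $U,V$ as in Definition 2.5. Let $\mathcal G$ be the set of exact states with $x\in U$ and $v\in V$. For every $\zeta^0\in\mathcal G$ and $\eta>0$ there are an inexact state $\bar\zeta$ and states $\zeta_n\in\mathcal G$, all within norm distance $\eta$ of $\zeta^0$, such that $\rho(\zeta_n,\bar\zeta)\to0$ and each $\zeta_n$ is separated from $\bar\zeta$.*

*Proof.* Write $\zeta^0=(x^0,y^0,v^0,c^0,d^0)$. Choose open balls $U'\subset U$ and $V'\subset V$ such that $(x,T_vx,v,c^0,d^0)$ is within $\eta/2$ of $\zeta^0$ for all $(x,v)\in U'\times V'$.

For a closed ball $W\subset U'$, the set of $v\in V'$ for which $T_v|_W$ is weakly continuous is relatively closed, by uniform continuity. It has empty interior because $f$ is wild. Apply Baire's theorem to a countable base of balls. We obtain $v\in V'$ such that $T=T_v$ is weakly continuous on no closed ball in $U'$.

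Call a sequence $(x_n)$ *defective* if it lies in a closed ball contained in $U'$ and

$$x_n\rightharpoonup\bar x,\qquad Tx_n\rightharpoonup\bar y\ne T\bar x.$$

Defective sequences exist, and they satisfy $x_n\ne\bar x$ for large $n$. By uniform continuity, adding a small norm-null sequence preserves defectiveness and both limits. Adding a sufficiently small fixed vector gives a sequence with a defective subsequence.

*Claim: some defective sequence satisfies*

$$Tx_n-\bar y\notin[0,\infty)(x_n-\bar x),\qquad\forall n.\tag{3.2}$$

Suppose not. Then for each defective sequence there is $\delta>0$ such that $Tx-\bar y\in[0,\infty)(x-\bar x)$ whenever $\|x-x_n\|<\delta$ and $n$ is large. Otherwise a norm-null perturbation of a subsequence would satisfy (3.2).

Apply this to a defective sequence $(x_n)$. Apply it again to a defective subsequence of $(x_n+z)$, where $0<\|z\|<\delta$ is small, and denote the new limits by $\bar x+z$ and $\bar y'$. We obtain an open ball in $U'$ on which

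$$Tx=\bar y+\lambda(x)(x-\bar x)=\bar y'+\lambda'(x)(x-\bar x-z)$$

for some scalars $\lambda(x),\lambda'(x)$. If $x-\bar x\notin\operatorname{span}\{z,\bar y'-\bar y\}$, this forces $\lambda(x)=\lambda'(x)$ and $\lambda(x)z=\bar y'-\bar y$. Thus $\lambda$ is constant on a dense subset of the ball. By continuity $T$ is affine on the ball, and hence weakly continuous there. This contradiction proves the claim.

Take a defective sequence with (3.2) and $x_n\ne\bar x$. There are unit functionals $\xi_n$ with

$$\langle\xi_n,Tx_n-\bar y\rangle>0>\langle\xi_n,x_n-\bar x\rangle.$$

For $\varepsilon_n>0$ put $v_n=v+\varepsilon_n\xi_n$, $y_n=T_{v_n}x_n$ and

$$c_n=c^0+\tfrac{\varepsilon_n}2\langle\xi_n,y_n+\bar y\rangle,\qquad d_n=d^0-\tfrac{\varepsilon_n}2\langle\xi_n,x_n+\bar x\rangle.$$

Let $\zeta_n=(x_n,y_n,v_n,c_n,d_n)$ and $\bar\zeta=(\bar x,\bar y,v,c^0,d^0)$. Choose $\varepsilon_n\to0$ so small that $v_n\in V'$, $\|\zeta_n-\zeta^0\|\le\eta$ and $\langle\xi_n,y_n-\bar y\rangle>0$. Then $\rho(\zeta_n,\bar\zeta)\to0$, so also $\|\bar\zeta-\zeta^0\|\le\eta$. For either order of the arguments $\zeta_n,\bar\zeta$,

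$$\Lambda_1=\tfrac{\varepsilon_n}2\langle\xi_n,y_n-\bar y\rangle>0,\qquad\Lambda_2=\tfrac{\varepsilon_n}2\langle\xi_n,\bar x-x_n\rangle>0.\qquad\square$$

**Lemma 3.2.** *Let $f$ be wild. There is a bounded $\rho$-continuous family of pairwise separated states*

$$\zeta(k)=(x(k),y(k),v(k),c(k),d(k)),\qquad k\in\Delta,$$

*such that $\zeta(k)$ is exact if and only if $k\in\Delta_\infty$. The map $k\mapsto x(k)$ is a homeomorphism of $\Delta_\infty$ onto its image in the norm topology.*

*Proof.* Let $W_\emptyset=O_\emptyset$ be a closed norm ball centred in $\mathcal G$. We work in the complete metric space $(W_\emptyset,\rho)$. To each finite binary word $\sigma$ we attach:

- a $\rho$-open set $O_\sigma$ and a closed norm ball $W_\sigma$ centred in $\mathcal G$;
- an inexact state $\bar\zeta_\sigma\in O_\sigma\cap W_\sigma$;
- a sequence of states in $\mathcal G$ that lie in the norm interior of $W_\sigma$, are separated from $\bar\zeta_\sigma$, and $\rho$-converge to it.

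Lemma 3.1 provides these data for the empty word. Given them for $\sigma$, choose a term $\zeta'\in O_\sigma$ of the attached sequence. Choose $\rho$-open sets $O_{\sigma0}\ni\bar\zeta_\sigma$ and $O_{\sigma1}\ni\zeta'$ of diameter at most $2^{-|\sigma|}$, with closures in $O_\sigma$. Take them so small that every state in one closure is separated from every state in the other.

The word $\sigma0$ inherits the ball, the inexact state and the sequence of $\sigma$. For $\sigma1$, take a closed norm ball $W_{\sigma1}\subset O_{\sigma1}\cap W_\sigma$ centred at $\zeta'$, of radius at most $2^{-|\sigma|}$. Then apply Lemma 3.1 at $\zeta'$, with $\eta$ equal to half this radius.

Let $\zeta(k)$ be the $\rho$-limit of $\bar\zeta_{k|n}$. This family is $\rho$-continuous and pairwise separated, and $\zeta(k)\in W_{k|n}$ for all $n$.

If $k\notin\Delta_\infty$, the sequence $\bar\zeta_{k|n}$ is eventually constant, so $\zeta(k)$ is inexact. If $k\in\Delta_\infty$, the radii of $W_{k|n}$ tend to zero. Then $\zeta(k)$ is a norm limit of exact states, so it is exact, and $\zeta$ is norm continuous at $k$.

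Finally, $k\mapsto x(k)$ is injective by (3.1), and it is continuous from the compact space $\Delta$ to the weak topology. Its inverse is therefore continuous for the weak topology, and hence for the norm topology. □

**Lemma 3.3.** *Let $\zeta(k)$ be the family of Lemma 3.2. There are continuous convex functions $g_F,h_F:X\to\mathbb R$, $F\in\mathcal K$, with the following properties.*

(a) *All their subgradients lie in one norm compact set. For each $z$, the values $g_F(z)$ and $h_F(z)$ are continuous in $F$.*

(b) *The inclusions $u\in\partial g_F(y)$ and $-u\in\partial h_F(x)$ both hold if and only if $(x,y,u)=(x(k),y(k),v(k))$ for some $k\in F$.*

*Proof.* Let $E$ be the linear span of the norm compact set

$$\overline{\operatorname{conv}}\,v(\Delta)\ \cup\ \Big\{\sum_it_i2^{-i}e_i:|t_i|\le1\Big\}.$$

It is $\sigma$-compact, so by Baire's theorem there is a unit functional $a\notin E$. Put

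$$a_i=e_i+2^{-i}a,\qquad\phi_i(z)=\max\{\langle a_i,z\rangle-2^{-i},0\}.$$

Every point of the unit ball of $X^*$ is the limit of a subsequence of $(a_i)$. Hence all $\phi_i$ vanish at $z$ if and only if $z=0$.

The bounded function $(k,k')\mapsto\phi_i(y(k)-y(k'))$ vanishes outside a compact subset of $\Delta^2$ that misses the diagonal. On that subset, $\Lambda_1(\zeta(k),\zeta(k'))$ is bounded away from zero. So we can choose $0<\delta_i\le2^{-i}$ such that, for all $k,k'$,

$$\delta_i\phi_i(y(k)-y(k'))\le2^{-i}\Lambda_1(\zeta(k),\zeta(k')),$$

and likewise with $x$ and $\Lambda_2$. The convex function $q=\sum_i\delta_i\phi_i$ is nonnegative, vanishes only at $0$, and satisfies

$$q(y(k)-y(k'))\le\Lambda_1(\zeta(k),\zeta(k')),\qquad q(x(k)-x(k'))\le\Lambda_2(\zeta(k),\zeta(k')).\tag{3.3}$$

Define

$$\begin{aligned}g_F(z)&=\max_{k\in F}\{\langle v(k),z\rangle-c(k)+q(z-y(k))\},\\ h_F(z)&=\max_{k\in F}\{-\langle v(k),z\rangle-d(k)+q(z-x(k))\}.\end{aligned}$$

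Since $\phi_i(z)=\max_{0\le t_i\le1}t_i(\langle a_i,z\rangle-2^{-i})$, each of these is a maximum of affine functions indexed continuously by $(k,t)\in F\times[0,1]^{\mathbb N}$. Their slopes are $\pm v(k)+\sum_it_i\delta_ia_i$. Together with Lemma 2.6, this proves (a).

Let $k\in F$. By (3.3), the affine minorant $\langle v(k),\cdot\rangle-c(k)$ touches $g_F$ at $y(k)$. So $v(k)\in\partial g_F(y(k))$, and similarly $-v(k)\in\partial h_F(x(k))$.

Conversely, let $u\in\partial g_F(y)$ and $-u\in\partial h_F(x)$. Lemma 2.6 gives a probability measure $\mu$ on the pairs $(k,t)$ that attain $g_F(y)$. With $\bar t_i=\int t_i\,d\mu$,

$$u=\int v(k)\,d\mu+\sum_i\bar t_i\delta_ie_i+\theta a\in E+\theta a,\qquad\theta=\sum_i2^{-i}\bar t_i\delta_i\ge0.$$

In the same way, $-u\in E+\theta'a$ with $\theta'\ge0$. Since $a\notin E$, adding the two gives $\theta=\theta'=0$. Thus $t=0$ for $\mu$-almost every $(k,t)$.

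If $(k,0)$ is a maximizer, then $q(y-y(k))=0$, so $y=y(k)$. By (3.1) at most one $k$ has this property. Hence $y=y(k)$ and $u=v(k)$ for some $k\in F$. Similarly, $x=x(k')$ and $u=v(k')$ for some $k'\in F$. Now (3.1) gives $k=k'$. □

**Theorem 3.4.** *Let $f$ be a wild kernel on a separable reflexive Banach space $X$. There are Bregman inverse strongly monotone mappings $A_F$ and maximal monotone operators $B_F=\partial h_F$, $F\in\mathcal K$, whose ranges and solution sets are uniformly bounded, such that:*

(i) *$A_Fp$ and $Res^f_{\lambda B_F}\,p$ are jointly continuous in $(F,\lambda,p)\in\mathcal K\times(0,\infty)\times X$.*

(ii) *$Z(A_F,B_F)$ is homeomorphic to $F\cap\Delta_\infty$. Hence every zero-dimensional Polish space occurs as a solution set, and $\{F:Z(A_F,B_F)\ne\emptyset\}$ is complete analytic.*

(iii) *There is $\xi\in X^*$ with the following property. For every Borel function $\beta:\mathcal K\to\mathbb R$ there is $F$ such that $Z(A_F,B_F)$ is a single point $z$ and*

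$$|\beta(F)-\langle\xi,z\rangle|>1.$$

*Proof.* Take $g_F,h_F$ from Lemma 3.3 and set

$$A_F=\nabla f-\nabla f\circ Res^f_{\partial g_F},\qquad B_F=\partial h_F.$$

Then $A_F^f=Res^f_{\partial g_F}$ and $A_Fp\in\partial g_F(A_F^fp)$. So (1.1) follows from the monotonicity of $\partial g_F$, and the ranges are uniformly bounded.

*Step 1: continuity.* Let $(F_n,\lambda_n,p_n)\to(F,\lambda,p)$ and $z_n=Res^f_{\lambda_n\partial g_{F_n}}p_n$. Then

$$z_n=\nabla f^*(\nabla f(p_n)-\lambda_nu_n),\qquad u_n\in\partial g_{F_n}(z_n).$$

By Lemma 3.3(a), every subsequence has a further subsequence along which $u_n\to u$. Along it, $z_n\to z=\nabla f^*(\nabla f(p)-\lambda u)$. The functions $g_{F_n}$ are equi-Lipschitz and converge pointwise to $g_F$, so $u\in\partial g_F(z)$. Hence $z=Res^f_{\lambda\partial g_F}p$. The same argument applies to $h_F$, which proves (i).

*Step 2: the solution set.* A point $x$ solves (1.2) if and only if there are $y,u$ with

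$$y=T_ux,\qquad u\in\partial g_F(y),\qquad-u\in\partial h_F(x).$$

By Lemmas 3.3(b) and 3.2,

$$Z(A_F,B_F)=\{x(k):k\in F\cap\Delta_\infty\}.\tag{3.4}$$

Every relatively closed set $H\subset\Delta_\infty$ equals $F\cap\Delta_\infty$ for $F=\overline H\cup\{(0,0,\dots)\}$. So (ii) follows from Lemma 3.2 and Lemma 2.7(a), (d).

*Step 3: Borel functions.* The map $k\mapsto x(k)$ is injective and continuous into the weak topology. Hence there are $\xi\in X^*$, $\tau\in\mathbb R$ and cylinders $N_0,N_1$ such that

$$\langle\xi,x(k)\rangle<\tau-1\ \text{ on }N_0,\qquad\langle\xi,x(k)\rangle>\tau+1\ \text{ on }N_1.$$

Suppose that (iii) fails for a Borel function $\beta$. The set $\mathcal E=\{F:\beta(F)>\tau\}$ belongs to $\mathbf\Sigma^0_\alpha$ for some countable ordinal $\alpha$.

Let $S\subset\Delta$ be an arbitrary Borel set. By Lemma 2.7(b) there are relatively closed sets $H_i\subset N_i\cap\Delta_\infty$ and continuous bijections $\pi_1:H_1\to S$ and $\pi_0:H_0\to\Delta\setminus S$. The set

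$$H=\{(\pi_i(k),k):k\in H_i,\ i=0,1\}$$

is closed in $\Delta\times\Delta_\infty$. Let $\overline H$ be its closure in $\Delta^2$ and put $F(s)=\{k:(s,k)\in\overline H\}$. Then $F(s)\cap\Delta_\infty$ is a single point. It lies in $N_1$ if $s\in S$, and in $N_0$ otherwise. By (3.4) and the assumption on $\beta$,

$$S=\{s:F(s)\in\mathcal E\}.$$

For clopen $N\subset\Delta$, the set $\{s:F(s)\cap N\ne\emptyset\}$ is compact. The sets $\{F:F\cap N\ne\emptyset\}$ and their complements form a countable subbase of $\mathcal K$. So preimages of open sets under $s\mapsto F(s)$ are $F_\sigma$ sets, and therefore $S\in\mathbf\Sigma^0_{\alpha+1}$. Since $S$ was arbitrary, this contradicts Lemma 2.7(c). □

**Corollary 3.5.** *Let $f$ be wild. For every Borel method there is an inclusion (1.2) with exactly one solution $z$ such that*

$$\limsup_{n\to\infty}|\langle\xi,x_n-z\rangle|>1.$$

*In particular, $(x_n)$ does not converge weakly to $z$.*

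*Proof.* By Theorem 3.4(i) and induction, all queries, answers and iterates are Borel functions of $F$. Let $\beta(F)=\limsup_n\langle\xi,x_n\rangle$ when this is finite, and $\beta(F)=0$ otherwise. Apply Theorem 3.4(iii). □

**Remark 3.6.** A pointwise limit of Borel functions, set to zero where it does not exist, is Borel. So Theorem 3.4(iii) also excludes repeated limits $\lim_{n_1}\cdots\lim_{n_m}x_{n_1,\dots,n_m}$, and any countable nesting of limits.

We now turn to kernels with a weakly continuous gradient.

**Lemma 3.7.** *If $f$ is a kernel and $\nabla f$ is weakly continuous, then $(x,y)\mapsto\langle\nabla f(x)-\nabla f(y),x-y\rangle$ is weakly sequentially lower semicontinuous.*

*Proof.* Let $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$. Put $e=x-y$ and $k_n=x_n-y_n-e$, so that $k_n\rightharpoonup0$. The function

$$\Phi(z)=f(z+e)-f(z)=\int_0^1\langle\nabla f(z+te),e\rangle\,dt$$

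is weakly continuous. Hence $\tau^{-1}(\Phi(y_n+\tau k_n)-\Phi(y_n))\to0$ for each $\tau>0$. As $\tau\to0$, this quotient approaches $\langle\nabla\Phi(y_n),k_n\rangle$ uniformly in $n$. Therefore

$$\langle\nabla f(y_n+e)-\nabla f(y_n),k_n\rangle\to0.$$

By monotonicity, $\langle\nabla f(x_n)-\nabla f(y_n+e),k_n\rangle\ge0$. So $\liminf_n\langle\nabla f(x_n)-\nabla f(y_n),k_n\rangle\ge0$. It remains to add $\langle\nabla f(x_n)-\nabla f(y_n),e\rangle\to\langle\nabla f(x)-\nabla f(y),e\rangle$. □

Fix dense sequences $(p_i)$ in $X$ and $(w_j)$ in $X\times X$. Let $W_{k,j}$ be the closed ball with centre $w_j$ and radius $2^{-k}$. The query $(p_i,1)$ determines

$$m_i=Ap_i,\qquad t_i=A^fp_i,\qquad s_i=Res^f_B\,p_i,\qquad b_i=\nabla f(p_i)-\nabla f(s_i)\in Bs_i.$$

Writing $v=\nabla f(x)-\nabla f(y)$, put

$$\Psi_{ij}(x,y)=\langle m_i-v,y-t_i\rangle+\langle v+b_j,x-s_j\rangle.$$

Consider the following method, with $x_n=0$ if $Z_n$ is empty:

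$$\begin{cases}Z_n=\{(x,y):\Psi_{ij}(x,y)\le0\ \text{ for all }i,j\le n\},\\ j^n_k=\min\{j:Z_n\cap W_{1,j^n_1}\cap\dots\cap W_{k-1,j^n_{k-1}}\cap W_{k,j}\ne\emptyset\},\quad k=1,\dots,n,\\ x_n=\text{the first component of }w_{j^n_n}.\end{cases}\tag{3.5}$$

This selection rule follows the idea of the low basis theorem [8] and of the Jayne–Rogers selection theorem [7].

**Theorem 3.8.** *Let $f$ be a kernel on a separable reflexive Banach space, with $\nabla f$ weakly continuous. Then (3.5) is a Borel method. It converges strongly to a solution of (1.2) whenever a solution exists.*

*Proof.* *Step 1: the set $Z_\infty=\bigcap_nZ_n$ equals $\{(x,A^fx):x\in Z(A,B)\}$.* At such a pair $v=Ax$, and both terms of $\Psi_{ij}$ are nonpositive, by (1.1) and the monotonicity of $B$.

Conversely, let $(x,y)\in Z_\infty$, and put $t=A^fx$ and $s=Res^f_B\,y$. Let $p_i\to x$ and $p_j\to y$ along subsequences. Lemma 2.3 gives

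$$\langle\nabla f(y)-\nabla f(t),y-t\rangle+\langle\nabla f(x)-\nabla f(s),x-s\rangle\le0.$$

Hence $y=t$ and $x=s$, so $x=Rx$.

*Step 2: measurability.* We have

$$\Psi_{ij}=\langle v,x-y\rangle+\langle v,t_i-s_j\rangle+\langle m_i,y-t_i\rangle+\langle b_j,x-s_j\rangle.$$

By Lemma 3.7, the intersection of $Z_n$ with a closed ball is weakly compact. Moreover, $\Psi_{ij}$ depends continuously on the answers, uniformly on bounded sets. So each nonemptiness test in (3.5) holds on a closed set of answers, and the method is Borel.

*Step 3: convergence.* Suppose $Z_\infty\ne\emptyset$. Define $j_1,j_2,\dots$ by the rule in (3.5), with $Z_\infty$ in place of $Z_n$. By completeness, $Z_\infty\cap\bigcap_kW_{k,j_k}$ is a single point $z^*$.

We show by induction on $k$ that $j^n_k=j_k$ for large $n$. Once the earlier indices have stabilized, $j_k$ passes the test because $Z_\infty\subset Z_n$. Each $j<j_k$ eventually fails it, since a decreasing sequence of weakly compact sets with empty intersection is eventually empty.

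Thus for each $k$ and all large $n$, the ball $W_{n,j^n_n}$ meets $W_{k,j_k}$. Hence $\|w_{j^n_n}-z^*\|\le2^{-n}+2^{1-k}$. So $x_n$ converges to the first component of $z^*$, which is a solution by Step 1. □

## 4. Application of Theorem 3.4 to Classical Banach Spaces

We first describe the asymptotic behaviour of a kernel that is not wild.

**Lemma 4.1.** *Let $f$ be a kernel that is not wild. Every open ball of $X^*$ contains an open ball $\mathcal B$ with the following property. Each weakly null sequence $(k_n)$ in $X^*$ with $\sup_n\|k_n\|$ small enough has a subsequence along which*

$$\nabla f^*(b+k_n)\rightharpoonup\nabla f^*(b+w),\qquad\forall b\in\mathcal B.\tag{4.1}$$

*Here $w\in X^*$ does not depend on $b$, and $\|w\|\to0$ as $\sup_n\|k_n\|\to0$.*

*Proof.* Choose open balls $U,V$ such that $\nabla f(U)-V$ lies in the given ball. There are a closed ball $W\subset U$ and an open ball $V'\subset V$ such that $T_v|_W$ is weakly continuous for all $v\in V'$. Let $u_0$ be the gradient of $f$ at the centre of $W$, and put $\mathcal B=u_0-V'$.

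If the $k_n$ are small, then $x_n=\nabla f^*(u_0+k_n)\in W$. Pass to a subsequence with $x_n\rightharpoonup\bar x$, and put $w=\nabla f(\bar x)-u_0$. For $b=u_0-v$, statement (4.1) is exactly $T_vx_n\rightharpoonup T_v\bar x$. The last assertion follows from the continuity of both gradients and the weak lower semicontinuity of the norm. □

Opial [14] showed that the duality mappings of $L_p$, $p\ne2$, are not weakly continuous. We need a local statement for all kernels. The comparison of rows and columns below is in the spirit of Kalton's work on property (M) [9].

**Theorem 4.2.** *Let $X$ be separable and reflexive. Suppose that $X^*$ contains an isomorphic copy of $\ell_{p_1}(\ell_{p_2})$, where $p_1,p_2\in(1,\infty)$ and $p_1\ne p_2$. Then every kernel on $X$ is wild. In particular, this holds for $X=L_p[0,1]$ with $1<p<\infty$ and $p\ne2$.*

*Proof.* Suppose that $f$ is not wild. Let $\mathcal B$ be as in Lemma 4.1, with centre $b_0$ and radius $2r_0$. Put

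$$\psi(b)=D_{f^*}(b_0+b,b_0),\qquad\omega(t)=\sup\{\psi(b):\psi(-b)\le t\}.$$

The function $\psi$ is convex, and $\psi(b)\to0$ if and only if $b\to0$. Hence $\omega(t)\to0$ as $t\to0$. Choose $\gamma>0$ such that $\psi(b)\le3\gamma$ implies $\|b\|<r_0$. Then choose $\gamma_0\in(0,\gamma]$ with $\omega(\gamma_0)\le\gamma$.

*Step 1: additivity.* Consider a small weakly null sequence that satisfies (4.1) with $\|w\|<r_0$. Passing to a subsequence, assume that $c=\lim_n\psi(k_n-w)$ exists. Integrating (4.1) along a segment gives

$$\lim_n\psi(b+k_n-w)=\psi(b)+c,\qquad\|b\|<r_0.\tag{4.2}$$

Take $m$ such sequences $(k^i_n)_n$, repetitions allowed, with data $(w_i,c_i)$. Put

$$S=k^1_{n_1}+\dots+k^m_{n_m},\qquad\bar w=\sum_iw_i,\qquad C=\sum_ic_i.$$

Write $\operatorname{Lim}$ for $\lim_{n_1}\cdots\lim_{n_m}$. If $C\le\gamma_0$ and $\psi(b)\le\gamma$, then induction on $m$ gives

$$\operatorname{Lim}\psi(b+S-\bar w)=\psi(b)+C.$$

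Indeed, for successively large indices each partial sum has $\psi$-value below $3\gamma$, so (4.2) applies to it.

Taking $b=0$ and using weak lower semicontinuity, we get $\psi(-\bar w)\le C$. Thus $\psi(\bar w)\le\omega(C)\le\gamma$, and we may take $b=\bar w$. This yields

$$C\le\operatorname{Lim}\psi(S)\le C+\omega(C)\qquad\text{whenever }C\le\gamma_0.\tag{4.3}$$

*Step 2: rows and columns.* Let $(e_{j,n})$ be the image in $X^*$ of the unit vector basis of $\ell_{p_1}(\ell_{p_2})$, with each row $(e_{j,n})_n$ spanning a copy of $\ell_{p_2}$. For small $t>0$, apply Step 1 to a subsequence of each weakly null row $(te_{j,n})_n$. Denote the resulting number by $c_j(t)$.

By Lemma 4.1, $\sup_jc_j(t)\to0$ as $t\to0$. By (4.3) with $m=1$, we have $\inf_jc_j(t)>0$ for each small $t$. Let $c>0$ be a cluster point of $(c_j(t))_j$ and put $m=\lfloor\gamma_0/(2c)\rfloor$. Then $m\to\infty$ as $t\to0$.

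Choose $m$ rows with $c/2\le c_j(t)\le2c$. Form $S$ first by using one of these rows $m$ times, and then by using each row once. For small $t$, both choices give $\gamma_0/8\le C\le\gamma_0$. By (4.3), suitable indices $n_1<\dots<n_m$ give $\gamma_0/16\le\psi(S)\le3\gamma$. So in both cases $\|S\|$ lies between two positive constants independent of $t$.

The two norms are comparable to $tm^{1/p_2}$ and $tm^{1/p_1}$ respectively. Since $m\to\infty$ and $p_1\ne p_2$, this is a contradiction.

Finally, let $p'$ be conjugate to $p$. By Khintchine's inequality, Rademacher systems on disjoint intervals span a copy of $\ell_{p'}(\ell_2)$ in $L_{p'}[0,1]$. □

**Theorem 4.3.** *Let $X$ be infinite-dimensional, separable, uniformly convex and uniformly smooth. Then $\|\cdot\|^r/r$ is wild for every $r>1$ with at most one exception.*

*Proof.* Suppose that there are two exceptions, with conjugate exponents $s\ne s'$. Write $J_s$ for the gradient of $\|\cdot\|^s/s$ on $X^*$. Take a weakly null sequence $(k_n)$ of small constant positive norm. Applying Lemma 4.1 twice and passing to a subsequence, we obtain a ball $\mathcal B\not\ni0$ and vectors $w,w'$ such that

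$$J_s(b+k_n)\rightharpoonup J_s(b+w),\qquad J_{s'}(b+k_n)\rightharpoonup J_{s'}(b+w'),\qquad\forall b\in\mathcal B.$$

Fix $b\in\mathcal B$ and a subsequence with $\|b+k_n\|\to L$. Then $L\ge\|b\|>0$. Since $J_{s'}u=\|u\|^{s'-s}J_su$ for $u\ne0$,

$$J_{s'}(b+w')=L^{s'-s}J_s(b+w).\tag{4.4}$$

Thus $b+w'$ is a positive multiple of $b+w$. So $w'-w\in\mathbb R(b+w)$ for every $b\in\mathcal B$, which forces $w'=w$.

Now choose $b\ne-w$. Equation (4.4) gives $L=\|b+w\|$, so $\|J_s(b+k_n)\|\to\|J_s(b+w)\|$. By uniform convexity, $J_s(b+k_n)\to J_s(b+w)$ in norm. Hence $k_n\to w$ in norm. This is impossible for a weakly null sequence of constant positive norm. □

**Corollary 4.4.** *Let $1<p,r<\infty$, let $X$ be $\ell_p$ or $L_p[0,1]$, and let $f=\|\cdot\|^r/r$. The following are equivalent:*

(a) *Some Borel method converges strongly to a solution of every solvable inclusion (1.2).*

(b) *Some Borel method converges weakly to the solution of every uniquely solvable inclusion (1.2).*

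(c) *$r=p$, and either $X=\ell_p$ or $p=2$.*

*Proof.* On $\ell_p$ with $r=p$, both $\nabla f$ and $\nabla f^*$ act coordinatewise and are weakly continuous. So Theorem 3.8 applies, and $f$ is not wild. By Theorem 4.3, every other power on $\ell_p$ is wild. The space $L_2[0,1]$ is isometric to $\ell_2$, and the other spaces $L_p[0,1]$ are covered by Theorem 4.2. Corollary 3.5 completes the proof. □

**Remark 4.5.** The relation to earlier results is as follows.

(i) Scheme (1.3) is a Borel method. It is the case of [1, algorithm (3.1)] with $C=X$, zero bifunctions, identity mappings, $\lambda=1$ and one inclusion. Hence [1, Theorem 3.4] fails for every wild kernel, including $\frac14\|\cdot\|^4$ on $\ell_2$. No Borel modification of the scheme restores its conclusion.

(ii) The results of [3, 16, 17] are unaffected. They assume a common zero or a monotone forward operator.

(iii) Theorem 3.8 obtains the conclusion sought in [1] for problem (1.2), under weak continuity of $\nabla f$. It is an existence theorem: method (3.5) uses nonconvex feasibility tests and comes with no rate.

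## 5. Example

The following example shows that (1.4) fails even in the plane, where Theorem 3.8 applies.

**Example 5.1.** Let $X=\mathbb R^2$ and $f(x)=\frac14(x_1^4+x_2^4)$. Put

$$Ax=\tfrac12\big(1+x_1^3-x_2^3,\ 1-x_1^3+x_2^3\big),\qquad Bx=\{(-1,0)\}.$$

Then $\nabla f(x)-Ax=\frac12(x_1^3+x_2^3-1)(1,1)$, so $A^fx$ lies on the diagonal. Every difference $Ax-Ay$ is orthogonal to the diagonal, so (1.1) holds with equality. Since

$$Ax+Bx=\big\{\tfrac12(x_1^3-x_2^3-1)(1,-1)\big\},$$

the solution set is the curve $x_1^3-x_2^3=1$. It contains $(1,0)$ and $(0,-1)$, but not their midpoint.

If (1.4) held, the solution set would equal $\bigcap_x\{z:D_f(z,Rx)\le D_f(z,x)\}$. Indeed, taking $x=z$ shows that each point of this intersection is fixed by $R$. The defining inequalities are affine in $z$, so the solution set would be convex. Hence (1.4) fails.

## 6. Conclusion

For $1<p<\infty$ and $p\ne2$, no choice of kernel and no Borel method makes problem (1.2) solvable throughout $L_p[0,1]$, even when the solution is unique. A weakly continuous gradient is sufficient for a strongly convergent Borel method on separable reflexive spaces. For powers of the norm on $\ell_p$ and $L_p[0,1]$ it is also necessary. Kernels that are not wild and whose gradient is not weakly continuous are not classified here.
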